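\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cinf}{c_{\mathrm{inf}}}
\newcommand{\calg}{c_{\mathrm{alg}}}
\newcommand{\ccert}{c_{\mathrm{cert}}}

\title{Sharp Computational Thresholds in Group Testing\\ from Average-Case Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
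\maketitle

\begin{abstract}
In non-adaptive group testing, $k=n^{\theta+o(1)}$ infected individuals among $n$ are to be identified from $m\sim ck\ln(n/k)$ pooled tests. On the constant-column and Bernoulli designs, exhaustive search succeeds for $c>1/\ln2$, whereas the known efficient decoders need $c>1/\ln^22$. Published evidence that this gap is inherent concerns restricted algorithms and small $\theta$. We prove conditional lower bounds against all polynomial-time algorithms, with sharp constants and for every $\theta\in(0,1)$, for two forms of the recovery problem.

The first is \emph{certified} recovery, in which the decoder may abstain but may never be wrong. Assuming that sparse noisy linear equations over fixed prime fields are hard, its threshold is exactly $1/\ln^22\approx2.081$ for the constant-column design and $2/(2\ln2-1-\ln\ln2)\approx2.657$ for the Bernoulli design. The second is \emph{robust} recovery, in which the decoder may err but must tolerate $\eps m$ wrong entries in the design matrix, for some $\eps>0$ of its choice. Assuming the planted constraint satisfaction conjecture, its threshold is exactly $1/\ln^22$ for both designs. Unconditionally, we show that sum-of-squares of degree $k/\operatorname{polylog}n$ fails up to the certification thresholds.
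\end{abstract}

\section{Introduction}

Group testing asks for the $k$ infected members of a population of size $n$, given the outcomes of $m$ tests. Each test is applied to a pool of individuals and is positive exactly when the pool contains an infected one. We consider the usual scaling $k=n^{\theta+o(1)}$ and $m=(c+o(1))k\ln(n/k)$, and the two most studied ways of forming the pools. In the \emph{constant-column design} every individual joins a fixed number of random tests. In the \emph{Bernoulli design} all incidences are independent. The survey \cite{AJS19} gives the background.

Two constants govern the recovery of almost all infected individuals. Exhaustive search succeeds above $\cinf=1/\ln2$, and no method succeeds below it. Polynomial-time decoders are known only above $\calg=1/\ln^22$. For the constant-column design this value is attained by COMP \cite{CCJS11}, which discards the members of negative tests and reports everybody else. For the Bernoulli design it is attained by separate decoding \cite{SC18}. Specially constructed designs close the gap \cite{CGHL21}, but whether a better \emph{decoder} can close it on the standard designs is a basic question of the area \cite{AJS19}.

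Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik \cite{CGHWZ22} gave evidence that it cannot. They determined when low-degree polynomials distinguish a group testing instance from noise. Their bound exceeds $\cinf$ only for $\theta$ below about $0.38$ (constant-column) or $0.079$ (Bernoulli), and it approaches $\calg$ only as $\theta\to0$. No hardness result for that detection problem can go further, since they also solve it efficiently above their bound.

This paper obtains hardness by reduction from two established average-case assumptions. Both concern constraints of constant arity over a constant alphabet, and neither involves a sharp constant. The resulting bounds are nevertheless tight for every $\theta$.

\emph{The first result} (Theorem~\ref{thm:cert}) concerns decoders that may abstain but whose answers must be correct for every infected set consistent with the tests. COMP and exhaustive search can both be run in this way at no cost in $c$. Under the sparse learning parity with noise (LPN) assumption, every efficient decoder of this kind for the constant-column design must abstain with high probability when $c<\calg$. Thus COMP is optimal, and the whole interval $(\cinf,\calg)$ is possible but hard. For the Bernoulli design the threshold is a new constant, about $2.657$. Between $2.081$ and $2.657$, almost all of the infected set can be found efficiently, yet not even a small fraction can be certified.

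\emph{The second result} (Theorem~\ref{thm:robust}) allows the decoder to err. It asks instead that the decoder keep working when $\eps m$ entries of the design matrix are recorded incorrectly. Here $\eps>0$ may be arbitrarily small, and $\eps m$ is only an $O(k/n)$ fraction of the incidences. Under the planted constraint satisfaction (CSP) conjecture, the threshold is $\calg$ in both designs.

\emph{The third result} (Theorem~\ref{thm:sos}) needs no assumption. Below the certification threshold, the sum-of-squares relaxation of degree $k/\operatorname{polylog}n$ has a feasible point that gives weight zero to every infected individual.

We do not rule out a decoder that is neither certified nor robust. Theorem~\ref{thm:robust} says that such a decoder, to beat $\calg$, would have to be sensitive to an arbitrarily small constant times $m$ errors in the design.

The sharp constants have a simple source. Below $\calg$, polynomially more than $k$ uninfected individuals look, one at a time, just like infected ones. Our reductions need only $O(k)$ of them. We replace their columns by pseudorandom columns that conceal a second explanation of the outcomes, which we call a \emph{decoy}. The decoy comes from the fact that the $q+1$ lines through the origin cover $\F_q^2$. This gives $q+1$ pairwise independent events of probability $1/q$, one of which always occurs.

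\subsection{Relation to Prior Work}

\paragraph{Hardness of group testing}
The closest work is \cite{CGHWZ22}, described above. Iliopoulos and Zadik \cite{IZ21} had suggested that local search might reach $\cinf$ on the Bernoulli design. Lovig and Zadik \cite{LZ24} disproved this for a class of low-temperature Markov chains when $\theta$ is small. We know of no earlier reduction-based or sum-of-squares lower bound for either design.

\paragraph{Certification and quiet planting}
Algorithms that may abstain but not err are the errorless heuristics of average-case complexity \cite{BT06}. Reductions between random refutation problems go back to Feige \cite{Fei02}. The strategy of defeating a certifier by planting a solution that cannot be noticed efficiently is that of \cite{BKW20,BBKMW21}. Pairwise independence as a source of hardness is due to Austrin and Mossel \cite{AM09}; see also \cite{KMOW17}.

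\paragraph{Reductions from sparse linear equations}
Bresler and Harbuzova \cite{BH26} relate sparse noisy equations of different arities and densities. Our reduction searches the given equations for groups whose left-hand sides are, in part, controlled by just two field elements. In spirit it resembles the reuse of a few queries in many linearity tests by Samorodnitsky and Trevisan \cite{ST00}.

\paragraph{Random set cover and sum-of-squares}
Arpino, Dmitriev and Grometto \cite{ADG23} analyse the greedy algorithm and the linear relaxation of random hitting set up to constant factors. Lemma~\ref{lem:patch} uses their device of running the greedy algorithm on fresh batches of columns. The pseudo-expectation for linear equations in Section~\ref{sec:sos} is that of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}, extended to linear codes by Tulsiani \cite{Tul09}. Our contribution there is to embed it in group testing at the sharp threshold.

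\subsection*{Notation}
Limits are taken as $n\to\infty$ with $\theta$ and $c$ fixed, and \emph{w.h.p.} means with probability $1-o(1)$. We put $\ell=\ln(n/k)$ and $x_0=2\ln2$. A $d$-set is a set of size $d$. The letter $q$ always denotes a prime. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries.

\section{Getting Started}

\subsection{Group Testing Setup and Objectives}

Fix $\theta\in(0,1)$ and $c>0$. The infected set $\sigma\subseteq[n]$ is a uniformly random $k$-set, where $k=n^{\theta+o(1)}$. There are $m=(c+o(1))k\ell$ tests. The design is a matrix $G\in\{0,1\}^{m\times n}$ independent of $\sigma$. We identify the column of an individual with its set of tests, and call the size of that set its degree. The parameters are those of \cite{CGHWZ22}.

\paragraph{Constant-column design} The columns are independent uniform $\Delta$-subsets of $[m]$, where $\Delta=(c\ln2+o(1))\ell$.

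\paragraph{Bernoulli design} The entries are independent and equal $1$ with probability $p$, where $(1-p)^k=1/2$.

\medskip
An \emph{instance} consists of $G$, $k$ and the outcomes. An individual in no negative test is a \emph{survivor}. A \emph{solution} is a set of $k$ survivors that meets every positive test, so $\sigma$ is always a solution. We measure an estimate $\tau\subseteq[n]$ by
\[
\corr(\tau,\sigma)=\frac{|\tau\cap\sigma|}{\sqrt{k|\tau|}},\qquad \corr(\emptyset,\sigma)=0 .
\]
Since $|\tau\cap\sigma|\le\min\{k,|\tau|\}$,
\begin{equation}\label{eq:corr}
\corr(\tau,\sigma)\ge\beta>0\quad\Longrightarrow\quad |\tau|\le k/\beta^2\ \text{ and }\ |\tau\cap\sigma|\ge\beta^2k .
\end{equation}

\paragraph{Certified recovery} A decoder is \emph{$\beta$-sound} if, on every instance, it either abstains or returns a set $\tau$ with $\corr(\tau,\sigma')\ge\beta$ for every solution $\sigma'$. It achieves \emph{certified weak recovery} if it is $\beta$-sound for some constant $\beta>0$ and abstains on the random instance with probability $o(1)$.

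\paragraph{Robust recovery} An \emph{$\eps$-adversary} sees $(G,\sigma)$ and changes at most $\eps m$ entries of $G$. It may be randomised, and it does not change the outcomes. A decoder achieves \emph{robust weak recovery} if there are constants $\eps,\beta>0$ such that, against every $\eps$-adversary, its output satisfies $\corr(\tau,\sigma)\ge\beta$ w.h.p.

\subsection{Hardness Assumptions}

In lower bounds, \emph{efficient} means computable by randomised circuits of polynomial size, which includes all polynomial-time algorithms. We ignore the negligible error made in sampling from explicit distributions such as the Poisson. Two sequences of distributions are \emph{indistinguishable} if every efficient test accepts them with probabilities that differ by $o(1)$. A distribution indistinguishable from the uniform one is \emph{pseudorandom}.

\begin{conjecture}[Sparse LPN]\label{conj:lpn}
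For every prime $q$ and all $\eta,\rho\in(0,1/2)$ there are arbitrarily large constants $D$ with the following property as $\nu\to\infty$. Let $s\in\F_q^\nu$ be uniform. Draw $\lfloor\nu^{(1/2-\rho)D}\rfloor$ independent samples $(a,\langle a,s\rangle+e)$, where $a$ is uniform among the vectors with exactly $D$ nonzero entries, and $e$ is $0$ with probability $1-\eta$ and uniform otherwise. These are indistinguishable from samples whose second entries are independent and uniform.
\end{conjecture}

For $q=2$ this is the noisy XOR assumption \cite{Fei02,Ale03}. Over larger fields it is used in cryptography, for instance in \cite{DIJL23}. It is usually stated for every $D\ge3$, which is more than we need. The known efficient algorithms require about $\nu^{D/2}$ samples, and there are matching sum-of-squares lower bounds \cite{AOW15,KMOW17,KM25}. Stronger conjectures asserting hardness on every expanding matrix have recently been refuted \cite{BLRS26,NLIN26}. We use only uniformly random matrices, with the field and the arity fixed.

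A distribution on $\F_q^r$ is \emph{pairwise uniform} if any two of its coordinates are uniform on $\F_q^2$.

\begin{conjecture}[Planted CSP]\label{conj:csp}
Fix $q$, $r$ and a pairwise uniform distribution $\mu$ on $\F_q^r$ with full support. Let $\phi:[K]\to\F_q$ be uniformly random. Draw $\lfloor K\ln^2K\rfloor$ independent tuples
\[
\big((u_1,\phi(u_1)+e_1),\dots,(u_r,\phi(u_r)+e_r)\big),
\]
where the $u_j\in[K]$ are independent and uniform and $e\sim\mu$. As $K\to\infty$, this list is pseudorandom.
\end{conjecture}

This is the $q$-ary form of the standard belief about random CSPs with pairwise uniform planting \cite{BKS13,FPV15,KMOW17}. Hardness is expected for up to $K^{3/2-o(1)}$ tuples, far more than we use.

\subsection{The Sum-of-Squares Relaxation}

Let the variable $z_i$ indicate that individual $i$ is infected. A \emph{pseudo-solution of degree $R$} is a linear functional $\pE$ on the real polynomials of degree at most $R$ such that $\pE1=1$ and, whenever the argument has degree at most $R$,
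\[
\pE[f^2]\ge0,\qquad \pE[f\cdot(z_i^2-z_i)]=0,\qquad \pE\Big[f\cdot\Big(\sum_iz_i-k\Big)\Big]=0,
\]
\[
\pE[fz_i]=0\ \text{ for non-survivors } i,\qquad
\pE\Big[f^2\Big(\sum_{i\in a}z_i-1\Big)\Big]\ge0\ \text{ for positive tests } a .
\]

\section{Main Results}

All results hold for every $\theta\in(0,1)$ and for both designs. The thresholds are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Design & $\cinf$ & $\calg$ & $\ccert$\\
\midrule
Constant-column & $1/\ln2$ & $1/\ln^22$ & $1/\ln^22$\\
Bernoulli & $1/\ln2$ & $1/\ln^22$ & $2/(2\ln2-1-\ln\ln2)$\\
\bottomrule
\end{tabular}
\end{center}
For $c>\cinf$, exhaustive search achieves both certified and robust recovery with any prescribed $\beta<1$ (Section~\ref{sec:brute}). The lower bounds are therefore computational.

\subsection{Certified Recovery}

\begin{theorem}\label{thm:cert}
Consider either design.
\begin{itemize}
\item[(a)] (Easy) If $c>\ccert$, a polynomial-time decoder achieves certified weak recovery. In the constant-column design, $\beta$ can be any constant below $1$.
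\item[(b)] (Hard) Assume Conjecture~\ref{conj:lpn} or Conjecture~\ref{conj:csp}. If $c<\ccert$ and $\beta>0$ is constant, then every efficient $\beta$-sound decoder abstains w.h.p.
\end{itemize}
\end{theorem}

Part (b) rests on a statement about random set cover. Covering $M$ points by $d$-sets takes at least $M/d$ sets. The next theorem implies that no efficient algorithm can certify, for a random set system, a bound that is better by any constant factor.

\begin{theorem}\label{thm:cover}
Assume Conjecture~\ref{conj:lpn} or Conjecture~\ref{conj:csp}. Fix $x>1$ and $\delta,\eps\in(0,1)$. As $M\to\infty$, let
\[
d=\Theta(\ln M),\qquad kd/M\to x,\qquad M^{1+\delta}\le N\le M^{O(1)} .
\]
There are a constant $q$ and a pseudorandom distribution on sequences of $N$ $d$-subsets of $[M]$ with the following property. W.h.p.\ some $k$ of the sets cover $[M]$, and at least $(1-\eps)k$ of these are among the first $qk$ sets.
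\end{theorem}

\subsection{Robust Recovery}

\begin{theorem}\label{thm:robust}
Consider either design.
\begin{itemize}
\item[(a)] (Easy) If $c>\calg$, a polynomial-time decoder achieves robust weak recovery, and $\beta$ can be any constant below $1$.
\item[(b)] (Hard) Assume Conjecture~\ref{conj:csp}. If $c<\calg$, no efficient decoder achieves robust weak recovery.
\end{itemize}
\end{theorem}

\subsection{An Unconditional Lower Bound}

\begin{theorem}\label{thm:sos}
In either design, if $c<\ccert$, then w.h.p.\ there is a pseudo-solution of degree at least $k/\ln^{12}n$ with $\pE z_i=0$ for all $i\in\sigma$.
\end{theorem}

The constant is sharp, because the certificate in Theorem~\ref{thm:cert}(a) is a linear inequality valid for every pseudo-solution.

\section{Background and Upper Bounds}

\subsection{The Reservoir}

Let $M$ be the number of positive tests. In both designs $\E M=(1/2+o(1))m$. Moreover $M=(1/2+o(1))m$ w.h.p., by independence of the tests in the Bernoulli design and by the bounded differences inequality in the constant-column design. Define
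\[
f(x)=1-c\ln2+\frac{cx}2\Big(1+\ln\frac{\ln2}{x}\Big).
\]
This function decreases on $[\ln2,\infty)$, and
\begin{equation}\label{eq:f}
f(x_0)=1-c\ln^22,\qquad f(1)=1-\frac c2(2\ln2-1-\ln\ln2).
\end{equation}

\begin{lemma}\label{lem:surv}
Condition on $\sigma$ and its columns, with $M=(1/2+o(1))m$. Let $kd/M=x+o(1)$, where $d=\Delta$ and hence $x=x_0$ in the constant-column design. Each uninfected individual is a survivor of degree $d$ independently with probability
\[
(k/n)\exp\big((f(x)+o(1))\ell\big),
\]
uniformly for $x$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
In the constant-column design the probability is $\binom M\Delta/\binom m\Delta=(1/2+o(1))^\Delta$. In the Bernoulli design it is
\[
\binom Mdp^d(1-p)^{m-d}=\exp\Big(d\ln\frac{eMp}d-mp+o(\ell)\Big),
\]
where $mp\sim c\ell\ln2$, $d\sim cx\ell/2$ and $Mp/d\sim(\ln2)/x$. Now use $k/n=e^{-\ell}$.
\end{proof}

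For a chosen degree $d$, the \emph{reservoir} is the set of uninfected survivors of degree $d$. We write $N$ for its size. Since $M=k^{1+o(1)}$ and $\ell=\Theta(\ln M)$, Lemma~\ref{lem:surv}, \eqref{eq:f} and the Chernoff bound give the following.

\begin{fact}\label{fact:res}
Let $c<\ccert$. There are constants $x>1$ and $\delta\in(0,1)$ and a deterministic $d=\Theta(\ln n)$ such that w.h.p.
\begin{equation}\label{eq:res}
kd/M=x+o(1)\qquad\text{and}\qquad N\ge M^{1+\delta}.
\end{equation}
If $c<\calg$, one can take $x=x_0$ in both designs. Given $\sigma$, the identity of the reservoir and all other columns, the columns of the reservoir are independent uniform $d$-sets of positive tests.
\end{fact}

\subsection{Exhaustive Search}\label{sec:brute}

The following first moment bound is standard; compare \cite{CGHL20,IZ21}.

\begin{lemma}\label{lem:brute}
Let $c>\cinf$ and $\delta>0$. There is $\eps>0$ such that w.h.p.\ every $k$-set $\sigma'$ with $|\sigma'\setminus\sigma|\ge\delta k$ would produce outcomes differing from those of $\sigma$ in more than $2\eps m$ tests.
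\end{lemma}

\begin{proof}
Let $|\sigma'\setminus\sigma|=\alpha k$. If the entries of $G$ are independent with mean $(\ln2+o(1))/k$, the two outcomes of a test agree with probability $2^{-\alpha}+o(1)$. They then agree in all but $2\eps m$ tests with probability at most $2^{-\alpha m+\eps'm+o(m)}$, where $\eps'\to0$ as $\eps\to0$. A uniform $\Delta$-set is such an independent column conditioned on an event of probability $\Omega(\Delta^{-1/2})$. At most $2k$ columns are involved, so the same bound holds in the constant-column design. There are at most $\exp(\alpha k\ell+O(k))$ choices of $\sigma'$. As $c\ln2>1$ and $\alpha\ge\delta$, a union bound completes the proof for small $\eps$.
\end{proof}

For certified recovery, list all solutions and return one of them if it has correlation at least $\beta$ with all the others. For robust recovery, return any $k$-set that explains all but $\eps m$ outcomes under the corrupted matrix. Lemma~\ref{lem:brute} with $\delta=1-\beta$ shows that both decoders succeed w.h.p.

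\subsection{Efficient Decoders}

\begin{proof}[Proof of Theorem~\ref{thm:cert}(a)]
In the constant-column design, return the set of survivors if it has size at most $k/\beta^2$, and abstain otherwise. Every solution consists of survivors, so this is $\beta$-sound. Since $f(x_0)<0$, there are w.h.p.\ only $o(k)$ uninfected survivors.

In the Bernoulli design, choose $\eps\in(0,1-\ln2)$ with $f(1-\eps)<0$, and a large constant $C$. Let $\tau$ be the set of survivors of degree greater than $(1-\eps)M/k$. Return $\tau$ if $M>0$, $|\tau|\le2k$ and all degrees are at most $CM/k$. Otherwise abstain. When $\tau$ is returned, counting the incidences of any solution $\sigma'$ gives
\[
M\le|\sigma'\cap\tau|\,CM/k+(1-\eps)M .
\]
Hence $|\sigma'\cap\tau|\ge\eps k/C$, and the decoder is $\eps/(C\sqrt2)$-sound. The degree bound holds w.h.p.\ by the Chernoff bound. Summing Lemma~\ref{lem:surv} over the $O(\ell)$ relevant degrees shows that $\tau$ has w.h.p.\ only $o(k)$ uninfected members.
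\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(a)]
Put $d_0=c\ell\ln2$ and let $\zeta>0$ be small. Return the individuals that, in the corrupted matrix, lie in at most $\zeta\ell$ negative tests and at least $d_0-2\zeta\ell$ positive tests.

Only $O(\eps k/\zeta)$ columns suffer more than $\zeta\ell$ changes. Consider the others. W.h.p.\ all but $o(k)$ infected individuals have original degree at least $d_0-\zeta\ell$, and these are returned. An uninfected individual is returned only if it originally lay in at most $2\zeta\ell$ negative tests and at least $d_0-3\zeta\ell$ positive tests. Up to a factor $e^{\zeta'\ell}$, where $\zeta'\to0$ as $\zeta\to0$, this has probability at most $2^{-d_0}$. This is immediate for the constant-column design. For the Bernoulli design the two counts are independent binomials with mean $(1+o(1))d_0/2$, and the Chernoff bounds multiply to $e^{-d_0/2}e^{-(2\ln2-1)d_0/2}=2^{-d_0}$.

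As $c\ln^22>1$, for small $\zeta$ there are w.h.p.\ $o(k)$ such individuals. Finally, take $\eps$ small in terms of $\zeta$ and $\beta$.
\end{proof}

\section{Proof Roadmap for Theorem~\ref{thm:cert}(b): Planting a Decoy}\label{sec:roadmap}

\subsection{Three Ingredients}

Throughout, $\Omega=[K]\times\F_q$. For a function $\phi:[K]\to\F_q$ we write $\Phi=\{(u,\phi(u)):u\in[K]\}$. The elements of $\Omega$ will be individuals, and $\Phi$ will be most of the decoy. The three statements below are proved in Section~\ref{sec:remaining}.

\paragraph{Pseudorandom tuples with a small hitting set}
A fixed set of density $1/q$ misses about a $1/e$ fraction of random $(q+1)$-tuples. The main step produces pseudorandom tuples almost all of which meet such a set.

\begin{proposition}\label{prop:source}
Assume Conjecture~\ref{conj:lpn} or Conjecture~\ref{conj:csp}. Fix $q$ and $\eta\in(0,1/2)$. Let $K_0\to\infty$ and $K_0\le M\le K_0\ln^2K_0$. There are $K\le K_0$ with $K\sim K_0$ and a pseudorandom distribution on $(\Omega^{q+1})^M$ under which, w.h.p., some set $\Phi$ as above meets all but $2\eta M$ of the $M$ tuples.
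\end{proposition}

\paragraph{From tuples to columns}
The tuples describe rows of a matrix, whereas we need independent columns of size exactly $d$. To \emph{trim} a column with nonnegative integer entries, replace it by its support, and then delete or add uniformly random elements until it has size $d$.

Let $q,r$ be fixed, $d=\Theta(\ln M)$, $Kd=\Theta(M)$ and $\Gamma\sim qKd/M$. We \emph{assemble} tuples $\xi_1,\dots,\xi_M\in\Omega^r$ as follows.
\begin{enumerate}
\item Draw independent sizes $\Gamma_1,\dots,\Gamma_M\sim\Poi(\Gamma)$.
\item Put in row $a$ the first $\min\{\Gamma_a,r\}$ entries of $\xi_a$. If $\Gamma_a>r$, add $\Gamma_a-r$ fresh uniform elements of $\Omega$. Let $X$ be the resulting $[M]\times\Omega$ matrix of multiplicities.
\item Trim the columns of $X$ independently, and call the result $Y$.
\end{enumerate}

\begin{lemma}\label{lem:assemble}
In this setting the following hold.
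\begin{itemize}
\item[(a)] Trimming a column of $M$ independent $\Poi(\lambda)$ entries, where $M\lambda\sim d$, gives a uniform $d$-set at expected $\ell_1$ distance $o(d)$.
\item[(b)] If the tuples are uniform, the columns of $Y$ are independent uniform $d$-sets.
\item[(c)] If the tuples are pseudorandom, then so is the sequence of columns of $Y$, and $\|X-Y\|_1\le\gamma M$ w.h.p.\ for every constant $\gamma>0$.
\end{itemize}
\end{lemma}

\paragraph{Repairing the cover}
The set $\Phi$ will miss a small constant fraction of the tests. Using one new individual for each would cost $\Theta(k\ln k)$ individuals, which is too many. The polynomial size of the reservoir gives a cheaper repair.

\begin{lemma}\label{lem:patch}
Let $d=\Theta(\ln M)$ and fix $\delta,\eps\in(0,1)$. There is $\gamma>0$ with the following property. Let $U\subseteq[M]$ have size at most $\gamma M$, and draw at least $M^{1+\delta}/2$ uniform $d$-sets, independently of each other and of $U$. Then w.h.p.\ at most $\eps M/d$ of them suffice to cover $U$.
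\end{lemma}

\subsection{Proof of Theorem~\ref{thm:cover}}

We may decrease $\eps$, so assume $x':=(1-\eps/2)x>1$. By Lemma~\ref{lem:patch}, choose $\gamma\in(0,1)$ so that $\gamma M$ points can be covered with at most $\eps k/2$ sets. Put $\eta=\gamma/6$. By Chebyshev's inequality, choose $q$ so large that $\Pr(\Poi(x'q)\le q)<\gamma/4$.

Apply Proposition~\ref{prop:source} with $K_0=\lfloor(1-\eps/2)k\rfloor$, and assemble the tuples with $r=q+1$ and $\Gamma=x'q$. Output the $qK$ columns of $Y$, followed by $N-qK$ independent uniform $d$-sets. This sequence is pseudorandom by Lemma~\ref{lem:assemble}(c).

The columns indexed by $\Phi$ cover the point $a$ unless $\xi_a$ misses $\Phi$, or $\Gamma_a\le q$, or trimming altered row $a$. W.h.p.\ each of these three events occurs for at most $\gamma M/3$ points. The uncovered set is independent of the last $N-qK\ge M^{1+\delta}/2$ sets, so w.h.p.\ at most $\eps k/2$ of those cover it. We have used at most $K+\eps k/2\le k$ sets, and we add arbitrary ones to reach $k$. The $K\ge(1-\eps)k$ sets indexed by $\Phi$ are among the first $qk$. \qed

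\subsection{Proof of Theorem~\ref{thm:cert}(b)}

Fix an efficient $\beta$-sound decoder, and take $d$ from Fact~\ref{fact:res}. Condition on any values of $\sigma$, the reservoir and the columns outside the reservoir that satisfy \eqref{eq:res}. These data can be built into a circuit. It suffices to show that the conditional probability $P$ that the decoder answers is $o(1)$.

Apply Theorem~\ref{thm:cover} to the positive tests with $\eps=\beta^2/2$. Given a sequence of $N$ $d$-sets, run the following efficient test.
\begin{enumerate}
\item Order the reservoir uniformly at random, and give its members the $N$ sets as columns in that order. Call its first $qk$ members the \emph{core}.
\item Run the decoder. Accept if it returns a set $\tau$ with fewer than $\beta^2k/2$ members in the core.
\end{enumerate}
The outcomes do not change, and $\sigma$ remains a solution.

Suppose the sets are uniform. The instance then has its true conditional law and is independent of the core. Any answer has $|\tau|\le k/\beta^2$ by \eqref{eq:corr}. Its expected intersection with the core is therefore at most $(k/\beta^2)\cdot qk/N=o(k)$. The test accepts with probability $P-o(1)$.

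Suppose the sets come from Theorem~\ref{thm:cover}. W.h.p.\ the reservoir contains a solution $\sigma'$ with at most $\eps k$ members outside the core. By soundness and \eqref{eq:corr}, any answer has $|\tau\cap\sigma'|\ge\beta^2k$, and so has at least $\beta^2k/2$ members in the core. The test accepts with probability $o(1)$.

Indistinguishability gives $P=o(1)$. \qed

\begin{remark}\rm
The decoy $\sigma'$ is disjoint from $\sigma$. Consider an efficient procedure that names an individual only if it belongs to every solution, such as the Definite Defectives algorithm \cite{ABJ14}. It names nobody on an instance with a decoy. Under either conjecture it therefore w.h.p.\ names nobody on the true instance when $c<\ccert$.
\end{remark}

\section{Remaining Proofs from Section~\ref{sec:roadmap}}\label{sec:remaining}

\subsection{Proof of Proposition~\ref{prop:source}}

Choose nonzero vectors $g_0,\dots,g_q\in\F_q^2$, one on each line through the origin. Define the linear code
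\begin{equation}\label{eq:code}
\mathcal C=\big\{(\det(g_0,Z),\dots,\det(g_q,Z)):Z\in\F_q^2\big\}.
\end{equation}
Every $Z$ is a multiple of some $g_j$, so \emph{every codeword has a zero coordinate}. Any two of the $g_j$ are linearly independent, so \emph{a uniform codeword is pairwise uniform}.

Under Conjecture~\ref{conj:csp} the proposition follows at once. Take $K=K_0$, and let $e$ be a uniform codeword with probability $1-\eta$ and a uniform vector otherwise. A tuple meets $\Phi$ whenever $e$ has a zero coordinate. The rest of this subsection assumes Conjecture~\ref{conj:lpn}.

\paragraph{Parameters}
Put $\rho=1/(20q^2)$ and take a large $D$ for which the conjecture holds. Set
\[
b=\lceil(1/2+2\rho)D/q\rceil,\qquad h=D-qb,\qquad\kappa=qb-h-1 .
\]
Then $h\le(1/2-2\rho)D$ and $4\rho D\le qb-h\le4\rho D+2q$. In particular $q\kappa\le D/(5q)+2q^2$, whereas $b\ge D/(2q)$. For large $D$ we thus have
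\begin{equation}\label{eq:params}
h\ge1,\qquad\kappa\ge1,\qquad h+2\le(1/2-\rho)D,\qquad b-q\kappa\ge1 .
\end{equation}
Let $w=\lfloor K_0^{1/h}\rfloor$ and $K=w^h$, so that $K\sim K_0$. We use sparse LPN in dimension $\nu=(D+b)w$. By \eqref{eq:params}, at least $w^{h+2}$ samples are available.

\paragraph{Useful equations}
Divide the coordinates into $D+b=h+(q+1)b$ blocks of size $w$. Set aside $h$ blocks, and arrange the others in groups $0,\dots,q$ of $b$ blocks each.

An index $u\in[w]^h=[K]$ selects one coordinate in each block that was set aside. Let $\phi(u)$ be the sum of the secret $s$ over these coordinates. Likewise, an index $v_i\in[w]^b$ selects one coordinate in each block of group $i$, and we write $T_i(v_i)$ for the corresponding sum. A \emph{cell} is a tuple $v=(v_0,\dots,v_q)$. Put
\[
Z(v)=\sum_{i=0}^qT_i(v_i)\,g_i\in\F_q^2 .
\]
The \emph{face} of $v$ of type $j$ is $F=(j,(v_i)_{i\ne j})$. Each cell has $q+1$ faces, and each face lies in $w^b$ cells.

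For a face $F$ of type $j$ and $u\in[K]$, let $a(F,u)$ be the coefficient vector of the linear form
\[
s\longmapsto\phi(u)+\sum_{i\ne j}\det(g_j,g_i)\,T_i(v_i).
\]
These vectors are distinct, and each has exactly $h+qb=D$ nonzero entries. Because $\det(g_j,g_j)=0$,
\begin{equation}\label{eq:key}
\langle a(F,u),s\rangle=\phi(u)+\det(g_j,Z(v))\qquad\text{for every cell $v$ containing $F$.}
\end{equation}

\paragraph{The reduction}
There are $\Theta(w^D)$ vectors of weight $D$. Read a Poisson number of samples, with mean chosen so that each vector occurs $\Poi(w^{-\kappa}/K)$ times, independently. That mean is $\Theta(w^{D-h-\kappa})=\Theta(w^{h+1})$, so w.h.p.\ there are enough samples.

Call a face $F$ \emph{present} if some sample has the form $(a(F,u),y)$. In that case let $\xi(F)=(u,y)\in\Omega$ come from the first such sample. Faces are present independently with probability $p_0=1-\exp(-w^{-\kappa})\sim w^{-\kappa}$. Call a cell \emph{complete} if all its faces are present.

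Scan the cells in a fixed order, and keep each complete cell that shares no face with a cell kept earlier. For each of the first $M$ cells kept, with faces $F_0,\dots,F_q$, output
\[
(\xi(F_0),\dots,\xi(F_q)).
\]
If there are too few samples or cells, output anything. The running time is polynomial in $w$.

\paragraph{There are enough cells}
Fix a face $F$. Two different cells containing $F$ have no other face in common. Given that $F$ is present, the number of complete cells containing it is therefore $\Bin(w^b,p_0^q)$. By \eqref{eq:params}, its mean $L$ is at least $w/2$. By the Chernoff bound and a union bound, w.h.p.\ every present face lies in between $L/2$ and $2L$ complete cells.

The number of present faces of type $0$ is binomial with mean $w^{qb}p_0\sim w^{h+1}$, so w.h.p.\ it is at least $w^{h+1}/2$. There are then at least $w^{h+1}L/4$ complete cells. Each kept cell accounts for at most $2(q+1)L$ of them, itself included. The scan thus keeps at least $w^{h+1}/(8(q+1))$ cells, which exceeds $M=w^{h+o(1)}$.

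\paragraph{The output is pseudorandom}
The choice of cells depends only on the set of present faces. Given this set, the indices $u$ attached to different faces are independent and uniform. When the right-hand sides $y$ are uniform, the elements $\xi(F)$ are therefore independent and uniform in $\Omega$. No face is used twice, so the output is within total variation distance $o(1)$ of uniform. By Conjecture~\ref{conj:lpn}, the output on noisy equations is pseudorandom.

\paragraph{The output has a small hitting set}
Suppose the samples are noisy equations, and condition also on $s$. For each kept cell $v$, choose $j$ with $\det(g_j,Z(v))=0$. By \eqref{eq:key},
\[
\xi(F_j)=(u,\phi(u)+e),
\]
where $e$ is the error of that sample. These errors are independent across the kept cells, and each is nonzero with probability at most $\eta$. W.h.p.\ all but $2\eta M$ tuples therefore meet $\Phi$. \qed

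\subsection{Proof of Lemma~\ref{lem:assemble}}

(a) The trimmed column is a $d$-set whose law is invariant under permutations of $[M]$, so it is uniform. Let $S\sim\Poi(M\lambda)$ be the sum of the original column, and let $S'$ be the size of its support. The distance is at most $2(S-S')+|S-d|$. We have $\E(S-S')\le M\lambda^2=o(d)$ and $\E|S-d|=o(d)$.

(b) Each row consists of $\Poi(\Gamma)$ independent uniform elements of $\Omega$. The entries of $X$ are thus independent $\Poi(\Gamma/(qK))$ variables, and (a) applies to each column.

(c) Assembly is efficient, so it preserves indistinguishability. For uniform tuples, (a) gives $\E\|X-Y\|_1=o(qKd)=o(M)$. The event $\|X-Y\|_1\le\gamma M$ can be tested efficiently, so it also holds w.h.p.\ for pseudorandom tuples. \qed

\subsection{Proof of Lemma~\ref{lem:patch}}

Form $M$ disjoint batches of $B=\lfloor M^\delta/2\rfloor$ sets, and use one batch in each step. Suppose that $tM$ points of $U$ are still uncovered, with $t\ge M^{-\delta/4}$. Put
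\[
j=\min\Big\{d,\Big\lfloor\frac{\delta\ln M}{2\ln(2/t)}\Big\rfloor\Big\}.
\]
For large $M$ we have $1\le j\le tM/2$. A uniform $d$-set contains at least $j$ of the uncovered points with probability at least $(t/2)^j\ge M^{-\delta/2}$. The next batch contains such a set except with probability $\exp(-BM^{-\delta/2})$, and we select it. There are at most $M$ steps, so w.h.p.\ all of them succeed.

While $2^{-i-1}<t\le2^{-i}$, we have $j\ge d/(C(i+2))$, where $C$ depends only on $\delta$ and an upper bound for $d/\ln M$. At most $C(i+2)2^{-i}M/d$ steps begin in this range. Since $t\le\gamma$ throughout, the total number of steps is at most
\[
\frac{CM}d\sum_{i\ge\log_2(1/\gamma)-1}(i+2)2^{-i}\le\frac{\eps M}{2d}
\]
for small $\gamma$. Fewer than $M^{1-\delta/4}=o(M/d)$ points remain. By a union bound, w.h.p.\ every point of $[M]$ lies in one of the given sets, so we can cover these one at a time. \qed

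\section{Robust Recovery: Proof of Theorem~\ref{thm:robust}(b)}

A decoder that may err is free to ignore an atypical decoy. We therefore build a decoy that is close to a genuine infected set, and we remove the original one.

Let $\pi$ be the law of $\Poi(\ln2)$ conditioned to be positive. For $W\sim\pi$,
\begin{equation}\label{eq:moments}
\E W=x_0,\qquad\E[W(W-1)]=x_0^2/2 .
\end{equation}
A \emph{$\pi$-row} on a set consists of $W\sim\pi$ independent uniform elements of that set, recorded with multiplicity. In this section $K=k$.

\subsection{The Infected Columns}

We use Marton's inequality \cite{Mar86}. It states that if $\Pi$ is a product measure with $M$ coordinates, then any law $\Pi'$ can be coupled with $\Pi$ so that the expected number of differing coordinates is at most $\sqrt{M\,\KL(\Pi'\|\Pi)/2}$.

\begin{lemma}\label{lem:marton}
Given $\sigma$ and the outcomes, the infected columns can be coupled with a matrix that has independent $\pi$-rows on $\sigma$ at the positive tests and zeros elsewhere. Averaged over the outcomes, the expected $\ell_1$ distance is $o(m)$.
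\end{lemma}

\begin{proof}
Let $A$ be the $m\times k$ matrix of infected columns. Let $A'$ have independent $\Poi(\lambda)$ entries, where $\lambda=(\ln2)/k$. We claim that $\KL(A\|A')=o(m)$. In the Bernoulli design $p=1-e^{-\lambda}$, so each entry contributes $O(k^{-2})$. In the constant-column design, a column of $A$ is a column of $A'$ conditioned on an event of probability $\binom m\Delta\lambda^\Delta e^{-m\lambda}=e^{-o(\Delta)}$. This proves the claim.

Given which rows of $A'$ are nonzero, those rows are independent $\pi$-rows. By the chain rule, the relative entropy between the conditional laws given the set of nonzero rows is $o(m)$ on average. Marton's and Jensen's inequalities give couplings in which $o(m)$ rows differ on average. All row sums have bounded second moments, so the Cauchy--Schwarz inequality bounds the expected distance by $o(m)$.
\end{proof}

\subsection{A Pairwise Uniform Imitation of a Positive Test}

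By \eqref{eq:moments}, a positive test contains half as many infected pairs as pairwise independence would require. We supply the missing pairs with a rare event. In this subsection, asymptotic notation refers to $q\to\infty$.

Let $r=\lfloor x_0q-\sqrt q\rfloor$. Let $J$ equal $\min\{W,r\}$, $r$ or $0$ with probabilities $\alpha_1$, $\alpha_2$ and $1-\alpha_1-\alpha_2$ respectively. We choose the weights so that
\begin{equation}\label{eq:J}
\E J=r/q,\qquad\E[J(J-1)]=r(r-1)/q^2 .
\end{equation}
To see that this is possible, let $m_1,m_2$ be the first two factorial moments of $\min\{W,r\}$. They differ from \eqref{eq:moments} by $o(1/q)$. Solving \eqref{eq:J} gives
\[
\alpha_1=\frac{r(r-1)(q-1)}{q^2((r-1)m_1-m_2)}=1-\Theta(q^{-1/2}),\qquad
\alpha_2=\frac1{q^2}-\frac{\alpha_1m_2}{r(r-1)}\sim\frac1{2q^2}.
\]
All three weights are positive for large $q$.

Define $e\in\F_q^r$ by setting a uniformly random set of $J$ coordinates to zero and the others to independent uniform nonzero values. Its law $\mu$ has full support, and it is pairwise uniform by \eqref{eq:J}.

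Fix $\phi$, draw tuples as in Conjecture~\ref{conj:csp} with this $\mu$, and assemble them with $\Gamma=x_0q$. The rows of $X$ are then independent. An \emph{ideal row} consists of a $\pi$-row on $\Phi$ and, independently, $B\sim\Poi((q-1)x_0)$ independent uniform elements of $\Omega\setminus\Phi$.

\begin{lemma}\label{lem:row}
A row of $X$ can be coupled with an ideal row at expected $\ell_1$ distance $O(q^{-1/4})$.
\end{lemma}

\begin{proof}
In both kinds of row, the entries in $\Phi$ and in $\Omega\setminus\Phi$ are independent and uniform once their numbers are known. It therefore suffices to couple the pairs
\[
(\text{number of entries in }\Phi,\ \text{total number of entries})
\]
at expected distance $O(q^{-1/4})$. This pair is $(W,W+B)$ for an ideal row. Write $(W',\Gamma_a)$ for the pair of a row of $X$. We pass from one to the other in three steps.

First, each entry dropped or added during assembly lies in $\Phi$ with probability $1/q$. Hence $\E|W'-J|\le\E|\Gamma_a-r|/q=O(q^{-1/2})$. The variable $J$ is independent of $\Gamma_a$. It can be coupled with a variable of law $\pi$ at expected distance at most $(1-\alpha_1)x_0+\alpha_2r+o(1/q)=O(q^{-1/2})$. So we may replace the law of $(W',\Gamma_a)$ by the product $\pi\otimes\Poi(x_0q)$.

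Second, we replace $\Poi(x_0q)$ by the law of $W+B$. Let $H$ and $\psi$ be the distribution function and the mass function of $B$. By unimodality,
\[
\vartheta:=\sum_t|\psi(t)-\psi(t-1)|=2\max_t\psi(t)=O(q^{-1/2}).
\]
For an integer $j\ge0$ we have $H(t)-H(t-j)=\sum_{i=0}^{j-1}\psi(t-i)$, and hence
\[
\sum_t|H(t-j)-H(t)+j\psi(t)|\le j^2\vartheta .
\]
Now $\Poi(x_0q)$ is the law of $V+B$ for an independent $V\sim\Poi(x_0)$, and $\E V=\E W$. The linear terms cancel, leaving
\[
\sum_t|\E H(t-V)-\E H(t-W)|\le(\E V^2+\E W^2)\,\vartheta=O(q^{-1/2}).
\]
The left side is the expected distance in the monotone coupling of $V+B$ and $W+B$.

Third, compare the law of $(W,W+B)$ with the product of its marginals. Shifting $B$ by $j$ changes its law by at most $j\vartheta$ in total variation, so the two laws are within $O(q^{-1/2})$ in total variation. They have the same second marginal. We can therefore couple them so that the second coordinates agree and the first coordinates differ with probability $O(q^{-1/2})$. By the Cauchy--Schwarz inequality, the expected distance is $O(q^{-1/4})$.
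\end{proof}

\subsection{Putting it Together}

Suppose that $c<\calg$ and that an efficient decoder achieves robust weak recovery with constants $\eps,\beta$. Take $d$ from Fact~\ref{fact:res} with $x=x_0$, and let $q$ be a large constant. Given $m\le k\ln^2k$ tuples in $\Omega^r$, run the following test.
\begin{enumerate}
\item Sample a genuine instance with infected set $\sigma$, and reject if \eqref{eq:res} fails. Let the \emph{core} consist of $\sigma$ and $(q-1)k$ uniformly chosen members of the reservoir.
\item Assemble $M$ of the tuples on the positive tests with $\Gamma=x_0q$. Replace the columns of the core by the $qk$ columns of $Y$, and keep the outcomes.
\item Relabel all $n$ individuals uniformly at random, and run the decoder. Accept if its output $\tau$ has $|\tau|\le k/\beta^2$ and contains at least $\beta^2k$ members of the core.
\end{enumerate}

\paragraph{Uniform tuples}
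By Lemma~\ref{lem:assemble}(b), the $N+k$ members of $\sigma$ and the reservoir now have independent uniform columns. Given the relabelled instance and this set of $N+k$ individuals, the core is a uniform subset of size $qk$. As $N/k\to\infty$, the test accepts with probability $o(1)$.

\paragraph{Planted tuples}
Let the tuples follow Conjecture~\ref{conj:csp} with the law $\mu$ above. Because of the relabelling, the way in which the columns of $Y$ are assigned to the core does not affect the acceptance probability. In the analysis we may thus assume that $\Phi$ is assigned to $\sigma$.

Condition on $\sigma$, $\phi$, the outcomes, the core and all columns outside it. We connect the genuine columns of the core to $Y$ by three couplings.
\begin{itemize}
\item The genuine columns are at expected distance $o(m)$ from a matrix of independent ideal rows. On $\sigma$ this is Lemma~\ref{lem:marton}. The rest of the core is independent of the infected columns. There the ideal matrix has independent $\Poi(x_0/k)$ entries and $Mx_0/k\sim d$, so Lemma~\ref{lem:assemble}(a) applies.
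\item The ideal matrix is at expected distance $O(q^{-1/4})m$ from $X$, by Lemma~\ref{lem:row}.
\item W.h.p.\ $\|X-Y\|_1\le\eps m/2$, by Lemma~\ref{lem:assemble}(c).
\end{itemize}
Compose these couplings. For large $q$, Markov's inequality shows that $Y$ differs from the genuine columns in at most $\eps m$ entries with probability at least $3/4-o(1)$.

Consider the adversary that samples the modified matrix from its conditional law given the relabelled pair $(G,\sigma)$, and substitutes it for $G$ if this takes at most $\eps m$ changes. This is an $\eps$-adversary, so the decoder succeeds against it w.h.p. By \eqref{eq:corr}, and since $\sigma$ lies in the core, the test accepts with probability at least $3/4-o(1)$. This contradicts Conjecture~\ref{conj:csp}. \qed

\section{Sum-of-Squares: Proof of Theorem~\ref{thm:sos}}\label{sec:sos}

Here we leave the instance unchanged. We write down linear equations whose solutions would be decoys, and show that low-degree sum-of-squares cannot refute them.

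\subsection{The Linear System}

Condition as in Fact~\ref{fact:res}. Choose $\eps>0$ with $x':=(1-\eps)x>1$, put $K=\lfloor(1-\eps)k\rfloor$, and let $q$ be a large constant. Identify the first $qK$ members of the reservoir with $\Omega$. Form a bipartite graph $\mathcal H$ by joining a positive test $a$ to $u\in[K]$ if $a$ contains some individual $(u,y)$. Call a positive test \emph{rich} if it has at least $q+1$ neighbours, and \emph{poor} otherwise.

The degree of a test is binomial with mean $(x'+o(1))q$, so the test is poor with probability $O(1/q)$. Changing one column affects at most $2d$ tests. By the bounded differences inequality, there are w.h.p.\ $O(M/q)$ poor tests. For large $q$, Lemma~\ref{lem:patch} then gives a set $S$ of reservoir members outside $\Omega$ that covers the poor tests. After padding, we may take $|S|=k-K$.

For each rich test $a$, choose members $(u_{a,j},y_{a,j})$, $0\le j\le q$, with distinct first coordinates. On an unknown $\phi\in\F_q^K$, impose the constraint
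\begin{equation}\label{eq:constraint}
\big(\phi(u_{a,j})-y_{a,j}\big)_{0\le j\le q}\in\mathcal C,
\end{equation}
where $\mathcal C$ is the code \eqref{eq:code}. This constraint implies that $\Phi$ contains one of the chosen members of $a$. Since a uniform codeword is pairwise uniform, every nonzero word of $\mathcal C^\perp$ has weight at least $3$.

A \emph{derivation} is a family $\lambda=(\lambda_a)$ of words of $\mathcal C^\perp$, one for each rich test. Its \emph{size} is the number of nonzero words. It yields the equation $\langle\partial\lambda,\phi\rangle=b(\lambda)$, where
\[
(\partial\lambda)_u=\sum_{(a,j):\,u_{a,j}=u}\lambda_{a,j},\qquad b(\lambda)=\sum_{a,j}\lambda_{a,j}y_{a,j}.
\]
Put $v_0=M/\ln^{12}M$ and $t_0=v_0/(q+2)$.

\begin{lemma}\label{lem:expand}
W.h.p., for every derivation $\lambda$ of size $t\le t_0$, the vector $\partial\lambda$ has weight at least $t/3$.
\end{lemma}

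\begin{proof}
Any $j$ specified edges all belong to $\mathcal H$ with probability at most $(qd/M)^j$. The expected number of subgraphs with $v\le v_0$ vertices and $\lceil1.1v\rceil$ edges is thus at most
\[
\binom{2M}v\binom{v^2}{\lceil1.1v\rceil}\Big(\frac{qd}M\Big)^{\lceil1.1v\rceil}
\le\Big(O(1)\,d^{1.1}(v/M)^{0.1}\Big)^v\le\big(O(\ln^{-0.1}M)\big)^v .
\]
Summing over $v$, we see that w.h.p.\ every subgraph with $v\le v_0$ vertices has at most $1.1v$ edges.

Consider the subgraph formed by the edges $\{a,u_{a,j}\}$ with $\lambda_{a,j}\ne0$. It has $t$ tests, $E\ge3t$ edges and at most $(q+2)t\le v_0$ vertices. Suppose that $g$ of its vertices in $[K]$ have degree one. It then has at most $(E+g)/2$ vertices in $[K]$, so $E\le1.1t+0.55(E+g)$. Hence $0.55g\ge0.45E-1.1t\ge0.25t$. Each of these $g\ge t/3$ vertices lies in the support of $\partial\lambda$.
\end{proof}

\subsection{The Pseudo-Solution}

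Let $R=\lfloor t_0/30\rfloor$, which is at least $k/\ln^{12}n$ for large $n$. Call a vector $\alpha\in\F_q^K$ of weight at most $2R$ \emph{derivable} if $\alpha=\partial\lambda$ for some $\lambda$ of size at most $t_0/2$. By Lemma~\ref{lem:expand}, this $\lambda$ is unique and has size at most $6R\le t_0/5$. Write $b(\alpha)=b(\lambda)$. A sum or difference of two derivable vectors is derivable whenever its weight is at most $2R$, and $b$ is additive on such sums.

Let $\omega$ be a primitive $q$-th root of unity and put $\chi_\alpha(\phi)=\omega^{\langle\alpha,\phi\rangle}$. For $\alpha$ of weight at most $2R$, define
\[
\pE\chi_\alpha=\begin{cases}\omega^{b(\alpha)}&\text{if $\alpha$ is derivable,}\\0&\text{otherwise,}\end{cases}
\]
and extend linearly. Then $\pE1=1$, and $\pE$ is real on real functions.

\paragraph{Positivity}
Among vectors of weight at most $R$, having a derivable difference is an equivalence relation. Choose a representative $\alpha_Q$ of each class $Q$. For $f=\sum_\alpha f_\alpha\chi_\alpha$ supported on such vectors,
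\[
\pE|f|^2=\sum_Q\Big|\sum_{\alpha\in Q}f_\alpha\,\omega^{b(\alpha-\alpha_Q)}\Big|^2\ge0 .
\]

\paragraph{The linear constraints}
Let $\lambda$ be a derivation supported on one rich test $a$, and let $\alpha$ have weight at most $R$. Then $\alpha$ is derivable if and only if $\alpha+\partial\lambda$ is. It follows that $\pE[\chi_\alpha\chi_{\partial\lambda}\,\omega^{-b(\lambda)}]=\pE\chi_\alpha$. The average of $\chi_{\partial\lambda}\,\omega^{-b(\lambda)}$ over all such $\lambda$ is the indicator $I_a$ of \eqref{eq:constraint}. Hence
\begin{equation}\label{eq:Ia}
\pE[fI_a]=\pE f\qquad\text{for all $f$ supported on vectors of weight at most $R$.}
\end{equation}

\paragraph{The group testing constraints}
Substitute $z_{(u,y)}=\mathbf 1\{\phi(u)=y\}$ for $(u,y)\in\Omega$, $z_i=1$ for $i\in S$, and $z_i=0$ for everybody else. A polynomial of degree $j$ in $z$ becomes a combination of characters of weight at most $j$. The equations $z_i^2=z_i$ and $\sum_iz_i=k$ hold identically. So does $z_i=0$ for every non-survivor and every infected individual.

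It remains to check the positive tests. Let $2\deg f+1\le R$, and note that $\pE[f^2z_i]=\pE[(fz_i)^2]\ge0$ for every $i$. A poor test contains a member of $S$, whose variable equals $1$, so its constraint holds. For a rich test $a$, put
\[
g_a=\sum_{j=0}^qz_{(u_{a,j},y_{a,j})}-1 .
\]
The function $g_aI_a$ is nonnegative and depends on $q+1$ coordinates of $\phi$. It therefore equals $h_a^2$ for a real function $h_a$ of those coordinates. By \eqref{eq:Ia},
\[
\pE\Big[f^2\Big(\sum_{i\in a}z_i-1\Big)\Big]\ge\pE[f^2g_a]=\pE[(fh_a)^2]\ge0 .
\]
This completes the proof. \qed

\end{document}
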